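# A logarithmic threshold and a sharp constant for the bilinear optimal control of a degenerate equation without control bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal control of $y_t-(a(x)y_x)_x=v\chi_\omega y$ on $(-1,1)$, with control cost $\frac\alpha2\|v\|_{L^2}^2$ and no pointwise bounds on $v$. The coefficient $a\in C^1$ vanishes at the endpoints, and a primitive of $1/a$ lies in $L^\nu$ for some $\nu>1$. The set $\omega$ is a finite union of intervals, the data are bounded, and the initial state is nonnegative and nonzero. We show that the problem changes character when $a$ vanishes, in an averaged sense, like $d/\log(1/d)$, where $d$ is the distance to an endpoint lying in $\overline\omega$. The usual second-order condition implies $L^2$-local optimality for all data exactly when the degeneracy does not exceed this threshold. When $a\sim\kappa d/\log(1/d)$, we determine exactly the control energy $c_*\kappa$ beyond which the final state ceases to be bounded in $L^2$. In this case bounded optimal controls exist whenever the infimum is below $\alpha c_*\kappa$, and $\alpha c_*\kappa$ is the limiting price of injecting a large mass at the endpoint.

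## 1. Introduction

This paper is concerned with the strongly degenerate parabolic equation

$$
\begin{cases}
y_t-(a(x)y_x)_x=v\chi_\omega y&\text{in }Q=(0,T)\times\Omega,\\
a(x)y_x|_{x=\pm1}=0&\text{in }(0,T),\\
y(0,\cdot)=y^0&\text{in }\Omega=(-1,1).
\end{cases}\tag{1.1}
$$

The control $v$ acts on $\omega_T=(0,T)\times\omega$ and is extended by zero. We write $G(v)$ for the solution and $\|v\|$ for the norm of $L^2(\omega_T)$. For $\alpha>0$, let

$$
\mathcal J(v)=\frac12\|G(v)(T)-y^d\|_{L^2(\Omega)}^2+\frac\alpha2\|v\|^2 .
$$

Kenne, Djomegne and Zongo [12] minimize $\mathcal J$ over a box $m\le v\le M$. They prove existence of minimizers and first-order conditions. Using the abstract theory of [5], they also prove that a second-order condition gives quadratic growth in an $L^2$ ball. Their estimates depend on the box through a maximum principle, which is needed because the energy space is not contained in $L^\infty$. We ask for which coefficients $a$ the box can be discarded, and so we study

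$$
\inf\{\mathcal J(v):v\in L^\infty(\omega_T)\}.\tag{P}
$$

For additive controls of semilinear uniformly parabolic equations, Casas and Wachsmuth [6] showed that bounded optimal controls exist without control constraints in every dimension. Second-order conditions for bilinear controls depending only on time were obtained in [1]. The controllability of equations such as (1.1) was studied in [4, 9].

When $a$ vanishes linearly, the operator in (1.1) is modelled on the radial Laplacian of the plane, for which $L^2$ potentials are scale-critical. For the planar heat equation, Le Doussal [13] recently showed that the cost of multiplying a weighted mass by $e^H$ is asymptotically linear in $H$, with a slope given by the Townes soliton. Above two dimensions, the physics paper [14] finds that the optimal potential concentrates at the smallest available scale. Scaling therefore suggests that linear vanishing is the borderline for (P). We show that the true borderline differs from it by a logarithm.

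We work under the following hypotheses throughout.

**Assumption 1.1.** The coefficient satisfies $a\in C^1(\overline\Omega)$, $a>0$ in $\Omega$, $a(\pm1)=0$, and

$$
\psi(x):=\int_0^x\frac{dr}{a(r)}\in L^\nu(\Omega)\quad\text{for some }\nu>1 .
$$

The set $\omega$ is a nonempty finite union of open intervals. The data satisfy $y^0,y^d\in L^\infty(\Omega)$, $y^0\ge0$ and $y^0\not\equiv0$.

Let $\Gamma=\overline\omega\cap\{-1,1\}$ be the set of controlled endpoints, and let $d(x)=\operatorname{dist}(x,\Gamma)$. For $\xi=\pm1$ put

$$
R_\xi(\delta)=\int_{\Omega\cap\{\delta<|x-\xi|<2\delta\}}\frac{dx}{a(x)},\qquad
\Lambda_\xi=\limsup_{\delta\to0}\frac{R_\xi(\delta)}{\log(1/\delta)},\qquad
\Lambda=\max_{\xi\in\Gamma}\Lambda_\xi ,
$$

with $\Lambda=0$ if $\Gamma=\emptyset$. The sharp constant will be computed under the additional condition

$$
\Gamma\neq\emptyset,\qquad a\sim\frac{\kappa\,d}{\log(1/d)}\ \text{ as }d\to0,\qquad 0<\kappa<\infty .\tag{1.2}
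$$

**Remark 1.2.** Only $\nu=1$ is required in [12]. Our condition holds whenever $a\ge c(1-x^2)^\gamma$ with $\gamma<2$. Let $\omega=\Omega$ and

$$
a_\beta(x)=(1-x^2)\Big(\log\frac{e}{1-x^2}\Big)^{-\beta},\qquad\beta\ge0 .
$$

Then $\Lambda=0$ for $\beta<1$, which includes the Budyko–Sellers coefficient $1-x^2$. Condition (1.2) holds for $\beta=1$ with $\kappa=2$. Finally, $\Lambda=\infty$ for $\beta>1$, and also for $a=(1-x^2)^\gamma$ with $1<\gamma<2$.

Let $\rho_*$ be the supremum of the radii $\rho$ such that the final states issued from the datum $1$ are bounded in $L^2(\Omega)$ for $\|v\|\le\rho$. Our results are the following.

- One always has $1/(64\Lambda)\le\rho_*^2\le4/\Lambda$ (Theorem 3.1).
- Under (1.2), $\rho_*^2=c_*\kappa$. The universal constant $c_*$ is given by a family of inequalities joining the Gagliardo–Nirenberg inequality to the uncertainty principle (Theorem 3.6). This is the main result.
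- Problem (P) has a solution if its infimum is less than $\alpha\rho_*^2$, hence always if $\Lambda=0$ (Theorem 4.1). Under (1.2), this level is the limiting price of a large impulse at a controlled endpoint. If $\Lambda=\infty$, such impulses are free and existence can fail (Theorem 4.3).
- The second-order condition of [12] suffices in (P) for all data if and only if $\Lambda<\infty$. Otherwise, nonnegativity of the adjoint state at the endpoints of $\Gamma$ with $\Lambda_\xi=\infty$ is necessary, and uniform positivity near them restores sufficiency (Theorem 5.1 and Corollary 5.2).

Several classical ideas enter the proofs. Theorem 3.1 uses Gross's time-dependent exponent [11], with a decreasing exponent as in the losing estimates of [2]. Theorem 3.6 uses Davies's exponential weights [7] and a lower bound of Donsker–Varadhan type [8]. Existence below a critical level follows the pattern of [3].

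Section 2 collects facts on the state equation. Section 3 determines $\rho_*$, Section 4 treats existence and impulses, and Section 5 treats local optimality.

## 2. Preliminary results

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $\langle\cdot,\cdot\rangle$ for $L^2$ scalar products. Let $\mathcal E(f)=\int_\Omega af_x^2$. The space $H^1_a$ consists of the locally absolutely continuous $f\in L^2(\Omega)$ with $\mathcal E(f)<\infty$. It embeds compactly in $L^2(\Omega)$ [4].

Let $L=\partial_x a\partial_x$ be the associated self-adjoint operator and $P_t=e^{tL}$. For bounded $v$, let $U_v(t,r)$ be the evolution operator of (1.1). It preserves positivity and is monotone in $v$ on nonnegative data. Its adjoint is the evolution operator of the time-reversed control. Moreover $P_t1=1$.

### 2.1. Behaviour at the endpoints

The Cauchy–Schwarz inequality gives

$$
f(x)^2\le C(1+|\psi(x)|)\big(\mathcal E(f)+\|f\|_2^2\big).\tag{2.1}
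$$

Hence $H^1_a\subset L^{2\nu}$. For a symmetric Markov semigroup, an embedding of the form domain in $L^{2n/(n-2)}$, $n>2$, implies $\|P_t\|_{L^1\to L^\infty}\le Ct^{-n/2}$ for bounded $t$ [7, Section 2.4]. With $\nu'=\nu/(\nu-1)$, interpolation yields

$$
\|P_tf\|_\infty\le Ct^{-\nu'/p}\|f\|_p,\qquad 0<t\le T,\quad 1\le p\le\infty .\tag{2.2}
$$

By comparison, the same bound holds for $U_v$ and $U_v^*$, with $C$ depending on $\|v\|_\infty$.

**Lemma 2.1.** *Let $v$ be bounded and $0<t_1<T$.*

*(i) The map $\phi\mapsto U_v(T,\cdot)^*\phi$ is compact from $L^2(\Omega)$ to $C([0,t_1]\times\overline\Omega)$.*

*(ii) $\inf_\Omega G(v)(t_1)>0$.*

*Proof.* If $f\in D(L)$ and $Lf$ is bounded, the boundary condition gives $|f_x|\le\|Lf\|_\infty(1-|x|)/a$. The right side is integrable, since $\int(1-|x|)/a=\int|\psi|$. As $LP_t=P_{t/2}LP_{t/2}$, (2.2) shows that $P_t$ maps $L^2$ boundedly into $C(\overline\Omega)$. Thus $P_tf(x)$ is jointly continuous for $t>0$ and $x\in\overline\Omega$.

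A Duhamel integral with bounded source is a uniform limit of continuous functions, as one sees by omitting a short time interval. Hence, for $t_1<t_2<T$, the map $U_v(t_2,\cdot)^*$ is bounded from $L^2$ to $C([0,t_1]\times\overline\Omega)$. The operator $U_v(T,t_2)^*$ has a bounded kernel and is therefore compact on $L^2$. This proves (i).

By the strong maximum principle, $P_ty^0>0$ in $\Omega$. The functionals $f\mapsto P_{t_1/2}f(\pm1)$ are integrals against probability densities, so $P_{t_1}y^0(\pm1)>0$ too. Since $G(v)(t_1)\ge e^{-T\|v\|_\infty}P_{t_1}y^0$, (ii) follows. ∎

For $t<T$ and $\xi=\pm1$, define the bounded nonnegative function $k_v(t,\xi)$ by

$$
\langle k_v(t,\xi),\phi\rangle=\big(U_v(T,t)^*\phi\big)(\xi).
$$

It is the final state produced by a unit mass entering at $\xi$ at time $t$.

### 2.2. The Feynman–Kac representation

Let $X$ be the diffusion with semigroup $P_t$ (see [10]), and let $\mathbb P_{t,x}$ be its law when started from $x$ at time $t$. Since $a\le C(1-|x|)$, its scale function $\psi$ is unbounded at both ends, so $X$ never reaches $\pm1$.

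Put $\mathbb P=\int_\Omega\mathbb P_{0,x}\,dx$, and denote integration against $\mathbb P$ by $\mathbb E$. This measure has mass $2$, and under it each $X_t$ is distributed according to Lebesgue measure. We abbreviate $\int_r^tv(s,X_s)\,ds$ by $\int_r^tv$, and set $W(v)=\int_0^Tv$. For bounded $v$,

$$
G(v)(t,x)=\mathbb E\big[y^0(X_0)e^{\int_0^tv}\,\big|\,X_t=x\big],\qquad
U_v(T,t)^*\phi(x)=\mathbb E_{t,x}\big[e^{\int_t^Tv}\phi(X_T)\big].\tag{2.3}
$$

In particular, $G(v)(T)$ is the image of $e^{W(v)}$ under a fixed linear map, which is bounded from $L^p(\mathbb P)$ to $L^p(\Omega)$ for every $p\ge1$.

**Lemma 2.2.** *The operator $W:L^2(\omega_T)\to L^2(\mathbb P)$ is compact and has norm at most $\sqrt T$.*

*Proof.* The bound follows from the Cauchy–Schwarz inequality. The Markov property gives $\mathbb EW(v)^2=2\langle v,z\rangle$, where $z(t)=\int_0^tP_{t-r}v(r)\,dr$. The map $v\mapsto z$ is compact in $L^2(Q)$ by the Aubin–Lions lemma. ∎

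## 3. Boundedness results for the control-to-state mapping

With the inner supremum taken over bounded controls, the radius introduced above is

$$
\rho_*=\sup\Big\{\rho\ge0:\ \sup_{\|v\|\le\rho}\|U_v(T,0)1\|_2<\infty\Big\}.
$$

For bounded $v$, the function $y=U_v(\cdot,0)1$ lies between two positive constants. By maximal regularity it belongs to $H^1(0,T;L^2)\cap L^2(0,T;D(L))$. This justifies the differentiations below.

### 3.1. The logarithmic threshold

**Theorem 3.1.** *Under Assumption 1.1, with $1/0=\infty$ and $1/\infty=0$,*

$$
\frac1{64\Lambda}\le\rho_*^2\le\frac4\Lambda .
$$

We first prove a weighted form of Ladyzhenskaya's inequality.

**Lemma 3.2.** *Let $\Lambda<\lambda<\infty$. There is $C_0\ge0$ such that all $f\in H^1_a\cap L^\infty$ satisfy*

$$
\int_\omega f^4\le8\|f\|_2^4+26\,\mathcal E(f)\int_\Omega\Big(\lambda\log\frac2{1-|x|}+C_0\Big)f^2 .
$$

*Proof.* We work on the half of $\Omega$ adjacent to an endpoint $\xi$, and let $x$ denote the distance to $\xi$. Take $n=\infty$ if $\xi\in\Gamma$. Otherwise take $n$ finite such that $\omega$ misses $(0,2^{-n})$. For $1\le k\le n$ let $I_k=(2^{-k},2^{1-k})$. For a suitable $C_0$,

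$$
\int_{I_k}\frac{dx}a\le\lambda_k:=\lambda k\log2+C_0 .
$$

Put $m_k=\int_{I_k}f^2$, $E_k=\int_{I_k}af_x^2$ and $M_k=\sup_{I_k}|f|$. Then

$$
\int_{I_k}|f_x|\le\sqrt{\lambda_kE_k},\qquad M_k^2\le2^{k+1}m_k+2\lambda_kE_k .
$$

Let $N=\sum m_k$, $E=\sum E_k$, $B=\sum\lambda_km_k$ and $S=\int_{2^{-n}}^1f^4$. Let $F(x)=\int_{2^{-n}}^xf^2$ and $F_k=F(2^{1-k})$. We have $F_k^2\le2^{1-k}S$. Since $\lambda_k$ increases, we also have $\lambda_kF_k\le B$. Integrating $F'f^2$ by parts gives

$$
\begin{aligned}
S&\le F_1M_1^2+2\sum_kF_kM_k\sqrt{\lambda_kE_k}\\
&\le4N^2+2BE+2\sqrt E\,\big(4SB+2B^2E\big)^{1/2}\\
&\le4N^2+\tfrac12S+(10+2\sqrt2)BE .
\end{aligned}
$$

Thus $S\le8N^2+26BE$. On $I_k$ we have $k\log2\le\log(2/x)$. Adding the two halves proves the lemma. ∎

**Proposition 3.3.** *Let $\lambda$ and $C_0$ be as in Lemma 3.2. If $v$ is bounded and $64\lambda\|v\|^2\le1$, then*

$$
\|U_v(T,0)1\|_2\le\exp\big(2+3\sqrt T\|v\|+17C_0\|v\|^2\big).
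$$

*Proof.* Define $p(t)\in[2,5]$ by

$$
p(t)^{-2}=\frac14-13\lambda\int_t^T\|v(r)\|_2^2\,dr .
$$

Then $p'=-\frac{13}2\lambda p^3\|v(t)\|_2^2$. Put $y=U_v(\cdot,0)1$, $f=y^{p/2}$, $N=\int f^2$ and $\mathrm{Ent}=\int f^2\log(f^2/N)$. Differentiation gives

$$
N\frac d{dt}\log\|y\|_{p}=\frac{p'}{p^2}\mathrm{Ent}-\frac{4(p-1)}{p^2}\mathcal E(f)+\int_\omega vf^2 .\tag{3.1}
$$

Let $B$ be the weighted integral in Lemma 3.2. That lemma and Young's inequality give

$$
\int_\omega vf^2\le\sqrt8\,\|v(t)\|_2N+\frac2p\mathcal E(f)+\frac{13}4p\|v(t)\|_2^2B .
$$

We apply the entropy inequality $\int f^2h\le\mathrm{Ent}+N\log\int e^h$ with $h=\frac12\log\frac2{1-|x|}$. Since $\int e^h=4\sqrt2<e^2$, we get $B\le2\lambda\,\mathrm{Ent}+(4\lambda+C_0)N$.

In (3.1) the entropy terms now cancel, and $4(p-1)/p^2\ge2/p$. Therefore

$$
\frac d{dt}\log\|y\|_p\le\sqrt8\|v(t)\|_2+\frac{65}4(4\lambda+C_0)\|v(t)\|_2^2 .
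$$

It remains to integrate, using $p(T)=2$ and $\|1\|_{p(0)}\le\sqrt2$. ∎

**Definition 3.4.** A *concentrating sequence of cost $c$ at $\xi\in\Gamma$* is a sequence of bounded controls $w_n\ge0$, supported in $[0,\tau_n]\times\{|x-\xi|\le\delta_n\}$, such that

$$
\tau_n\to0,\qquad\delta_n\to0,\qquad\limsup\|w_n\|^2\le c,\qquad\|U_{w_n}(\tau_n,0)1\|_2\to\infty .
$$

Translating such a sequence to $(T-\tau_n,T)$ shows that $\rho_*^2\le c$.

**Lemma 3.5.** *If $\xi\in\Gamma$ and $\Lambda_\xi>0$, there is a concentrating sequence of cost $4/\Lambda_\xi$ at $\xi$.*

*Proof.* Let $x$ denote the distance to $\xi$. Put $\ell=\log(1/\delta)$ and $R=R_\xi(\delta)$, and let $\delta\to0$ along a sequence with $R/\ell\to\Lambda_\xi$. Apply the control $w=\frac2{\delta R}\chi_{(0,\delta)}$ during the time $\tau=\delta R(\ell+\sqrt\ell)$. Its squared norm is $4(\ell+\sqrt\ell)/R$. Since $\psi$ is monotone and lies in $L^\nu$, we have $R\le C\delta^{-1/\nu}$, so $\tau\to0$.

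Let $\zeta$ equal $1$ on $(0,\delta)$, $R^{-1}\int_x^{2\delta}dr/a$ on $(\delta,2\delta)$, and $0$ elsewhere. Then $\delta\le\|\zeta\|_2^2\le2\delta$ and $\int w\zeta^2-\mathcal E(\zeta)=1/R$. Jensen's inequality for the spectral measure of $L+w$ gives

$$
\|e^{\tau(L+w)}1\|_2^2\ge\langle e^{2\tau(L+w)}\zeta,\zeta\rangle\ge\delta e^{\tau/(\delta R)}=e^{\sqrt\ell}\to\infty .\qquad∎
$$

*Proof of Theorem 3.1.* The lower bound follows from Proposition 3.3 on letting $\lambda\downarrow\Lambda$. The upper bound follows from Lemma 3.5. ∎

### 3.2. The sharp constant

For a compactly supported Lipschitz function $H$ on $[0,\infty)$, let

$$
K(H)=\int_0^\infty zH'^2\,dz,\qquad V(H)=\int_0^\infty zH^2\,dz,\qquad S(H)=\int_0^\infty H^4\,dz .
$$

For $0\le\sigma\le1$ define

$$
g(\sigma)=\inf_{\int H^2=1}\frac{1}{S(H)}\Big(K(H)-\frac{\sigma^2}{4V(H)}\Big),\qquad c_*=2\int_0^1g(\sigma)\,d\sigma .\tag{3.2}
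$$

By density, compactly supported $H^1$ functions give the same infimum. The identity $\int H^2=-2\int zHH'$ yields the uncertainty principle

$$
4K(H)V(H)\ge\Big(\int H^2\Big)^2 .\tag{3.3}
$$

Using (3.3) and approximations of $H=e^{-z/2}$, we find

$$
(1-\sigma^2)g(0)\le g(\sigma)\le\tfrac12(1-\sigma^2).
$$

Let $\Theta$ be the positive radial ground state of $\Delta\Theta-\Theta+\Theta^3=0$ in $\mathbb R^2$. By [16], the best constant in $\|f\|_{L^4}^4\le C\|\nabla f\|_{L^2}^2\|f\|_{L^2}^2$ on $\mathbb R^2$ is $2/\|\Theta\|_{L^2}^2$, and $\Theta$ attains it. The substitution $z=r^2/4$ gives $g(0)=\|\Theta\|_{L^2}^2/(8\pi)$. Thus $g$ is positive on $[0,1)$. It is also concave, being an infimum of concave functions. We obtain

$$
0.62\approx\frac{\|\Theta\|_{L^2}^2}{6\pi}\le c_*\le\frac23 .
$$

**Theorem 3.6.** *Under Assumption 1.1 and (1.2), $\rho_*^2=c_*\kappa$.*

The lower bound for $\rho_*$ comes from the Morrey-type quantity $\sup_{b\ge1}b^\sigma\int y^2e^{-bd}$, with a decreasing exponent $\sigma$. The next lemma shows how $g$ appears at a maximizing $b$.

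**Lemma 3.7.** *Assume (1.2) and let $0<\varepsilon<1/2$. There is $C_\varepsilon$ with the following property. Let $\sigma\in[\varepsilon,1-\varepsilon]$ and $0\ne y\in H^1_a\cap L^\infty$. Put $I(b)=\int y^2e^{-bd}$, and suppose that $b$ maximizes $b^\sigma I(b)$ over $[1,\infty)$. Set*

$$
h=\frac{ye^{-bd/2}}{I(b)^{1/2}},\qquad\mathcal D=\mathcal E(h)-\frac{b^2}4\int_\Omega ah^2 .
$$

*Then every $w\in L^2(\omega)$ satisfies*

$$
\int_\omega wh^2-\mathcal D\le\frac{(1+\varepsilon)\log b}{4\kappa g(\sigma)}\|w\|_2^2+C_\varepsilon(1+\|w\|_2^2).\tag{3.4}
$$

*Proof.* Write $\mathcal E=\mathcal E(h)$. We argue in three steps.

**Step 1. Consequences of maximality.** For $b'\ge1$,

$$
\int h^2e^{(b-b')d}\le(b/b')^\sigma .\tag{3.5}
$$

Taking $b'=1/r$ gives $\int_{d<r}h^2\le3(br)^\varepsilon$ for $r\le1/b$. By (1.2) and (2.1), $h^2\le C(\mathcal E+1)\log^2(4/d)$ on $\omega$. Summing over dyadic intervals for the first estimate, we obtain

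$$
\begin{aligned}
\int_{\omega\cap\{d<r\}}h^4&\le C_\varepsilon(\mathcal E+1)(br)^\varepsilon\log^2(4/r)&&(r\le1/b),\\
\int_{\omega\cap\{d>r\}}h^4&\le C(\mathcal E+1)\log^2(4/r)\int_{d>r}h^2&&(r\le1).
\end{aligned}\tag{3.6}
$$

If $b$ stays below a fixed $b_0$, the choice $r=1/b$ gives $\int_\omega h^4\le C(\mathcal E+1)$, and (3.4) follows from Young's inequality. It remains to treat large $b$. Below, $o(\cdot)$ refers to $b\to\infty$, uniformly in $y$ and $\sigma$.

**Step 2. Reduction to the half-line.** The maximum is now interior, so $\int d\,h^2=\sigma/b$. Taking $b'=b/2$ in (3.5) gives $\int h^2e^{bd/2}\le2$. Let $\theta=\kappa/\log b$ and $m=e^{\sqrt{\log b}}$. Then

$$
\int_{d<1/(mb)}h^2\le3m^{-\varepsilon},\qquad\int_{d>m/b}h^2\le2e^{-m/2}.
$$

The first bound decays faster than any power of $\log b$, and the second faster than any power of $b$. By (1.2), $a=(1+o(1))\theta d$ for $1/(2mb)<d<2m/b$, and $a\le2\theta d$ for smaller $d$. Consequently

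$$
\frac{b^2}4\int ah^2=(1+o(1))\frac{\theta\sigma b}4 .\tag{3.7}
$$

For $0<r<1$ put $H(r)=\big(\sum_{\xi\in\Gamma}h(\xi-\xi r)^2\big)^{1/2}$. By averaging, choose $r_1\in(\frac1{2mb},\frac1{mb})$ and $r_2\in(\frac mb,\frac{2m}b)$ such that

$$
r_1H(r_1)^2=o(1),\qquad H(r_2)^2=o(1/b).
$$

Let $\widetilde H$ be the continuous function that equals $H$ on $[r_1,r_2]$, is constant on $[0,r_1]$, is affine on $[r_2,2r_2]$, and vanishes beyond $2r_2$. Then

$$
\int\widetilde H^2=1+o(1),\qquad V(\widetilde H)=(1+o(1))\frac\sigma b,\qquad\theta K(\widetilde H)\le(1+o(1))\mathcal E+o(1).\tag{3.8}
$$

Moreover, (3.6) gives $\int_\omega h^4\le S(\widetilde H)+o(\mathcal E+1)$.

**Step 3. The sharp inequality.** By (3.3) and (3.8), $\mathcal E\ge(1-o(1))\theta b/(4\sigma)$. Hence $\mathcal E\to\infty$ and $\theta b=O(\mathcal E)$. By (3.7),

$$
\mathcal D\ge(1-\sigma^2-o(1))\mathcal E\ge(\varepsilon-o(1))\mathcal E .
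$$

We apply (3.2) to the normalization of $\widetilde H$, and use (3.7) and (3.8):

$$
\theta g(\sigma)\int_\omega h^4\le\mathcal E-\frac{\theta\sigma b}4+o(\mathcal E)=(1+o(1))\mathcal D .
$$

For large $b$ the last factor is at most $1+\varepsilon$. Then (3.4) follows from

$$
\int_\omega wh^2-\mathcal D\le\frac{\|w\|_2^2}{4\mathcal D}\int_\omega h^4 .\qquad∎
$$

The matching controls shrink towards the endpoint while their shape runs through near-minimizers of (3.2).

**Lemma 3.8.** *Under (1.2), there is a concentrating sequence of cost $c_*\kappa$ at every $\xi\in\Gamma$.*

*Proof.* Let $x$ denote the distance to $\xi$. We argue in four steps.

**Step 1. A lower bound for the state.** Let $y=U_w(\cdot,0)1$ with $w\ge0$ bounded. Let $\varrho(t,x)$ be a Lipschitz family of probability densities supported near $x=0$, and let $j=-\int_0^x\varrho_t$. For the densities used below, $j$ vanishes where $\varrho$ does. Put $A=\int\varrho\log y$ and $\eta=y_x/y$. Integration by parts and completion of the square give

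$$
A'=\int\varrho w+\int\big(a\varrho\eta^2-(a\varrho_x-j)\eta\big)
\ge\int\varrho w-\frac14\int_{\{\varrho>0\}}\frac{(a\varrho_x-j)^2}{a\varrho}.\tag{3.9}
$$

**Step 2. Self-similar stages.** Fix $n$. For $1\le i\le n$ let $\sigma_i=1-i/n$ and $s_i=(1-\sigma_i)/2=i/(2n)$. Choose normalized Lipschitz profiles $H_i$, and write $K_i,V_i,S_i$ for their integrals, such that

$$
D_i:=K_i-\frac{\sigma_i^2}{4V_i}\le\Big(g(\sigma_i)+\frac1n\Big)S_i,\qquad c(z_0-z)_+\le H_i(z)\le C(z_0-z)_+ ,
$$

with a common $z_0$ and $c>0$. To obtain them, take the absolute value of a near-minimizer, add a small multiple of $(z_0-z)_+$, and normalize. By (3.3), $D_i>0$. Put $b_i=\sigma_i/V_i$.

We use a nondecreasing parameter $\ell$, starting from a large value $\ell_0$. Set $\delta=e^{-\ell}$ and $\theta=\kappa/\ell$, and introduce a new time $\tau$ by $dt=(\delta/\theta)\,d\tau$. During stage $i$ we take

$$
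\frac{d\ell}{d\tau}=b_i,\qquad\varrho=\frac1\delta H_i\Big(\frac x\delta\Big)^2,\qquad w=\frac{2D_i}{S_i}\theta\varrho .
$$

Then $j=-b_i\theta x\varrho/\delta$. Below, $o(1)$ refers to $\ell_0\to\infty$ with $n$ fixed.

For $0<z\le z_0$, the ratio $a(\delta z)/(\theta\delta z)$ tends to $1$. For large $\ell_0$ it is at most $2$, and its reciprocal is at most $2(1+|\log z|)$. Dominated convergence in (3.9) therefore gives

$$
\frac{dA}{d\tau}\ge2D_i-\Big(K_i-\frac{b_i}2+\frac{b_i^2V_i}4\Big)-o(1)=D_i+s_ib_i-o(1).
$$

Let $s=A/\ell$, which is initially $0$. Stage $i<n$ is run as long as $s<s_i$. Stage $n$, in which $b_n=0$, is run as long as $s<\frac12+\frac1{2n}$. A stage may be empty. During each stage,

$$
\frac{ds}{d\tau}\ge\frac{D_i-o(1)}\ell,\qquad\|w(t)\|_2^2\,dt=\frac{4D_i^2}{S_i}\,\frac\kappa\ell\,d\tau .\tag{3.10}
$$

Since $\ell$ grows at most linearly in $\tau$, each stage ends at a finite value of $\tau$. Thus $w$ is bounded. By (3.10), the squared norm spent per unit increase of $s$ is at most $4\kappa D_i/S_i+o(1)$.

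**Step 3. Transitions.** Between stages $i$ and $i+1$ we freeze $\ell$ and take $w=0$. For $0\le\tau\le1$ we let

$$
\varrho=\delta^{-1}\big((1-\tau)H_i^2+\tau H_{i+1}^2\big)(z),\qquad z=x/\delta .
$$

Then

$$
\delta\varrho\ge c(z_0-z)_+^2,\qquad\delta^2|\varrho_x|\le C(z_0-z)_+,\qquad|j|\le C\frac\theta\delta z(z_0-z)_+^3 .
$$

By (3.9), $dA/d\tau\ge-C$, with $C$ independent of $\ell_0$. A transition therefore lowers $s$ by at most $C/\ell_0$.

**Step 4. Conclusion.** Summing over the stages gives

$$
\|w\|^2\le\frac{2\kappa}n\Big(\sum_{i=1}^n\big(g(\sigma_i)+\tfrac1n\big)+g(0)+\tfrac1n\Big)+o(1).
$$

A stage $i<n$ lasts at most $C\int_{\ell_0}^\infty\ell e^{-\ell}d\ell$ in the time $t$. The transitions and the last stage last at most $C\ell_0^2e^{-\ell_0}$. So the total duration tends to zero. The control is supported in $x\le z_0e^{-\ell_0}$. At the final time, Jensen's inequality gives

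$$
\|y\|_2^2\ge c\delta\int\varrho y^2\ge ce^{2A-\ell}\ge ce^{\ell_0/n}.
$$

We let $\ell_0\to\infty$, then $n\to\infty$, and take a diagonal sequence. ∎

*Proof of Theorem 3.6.* Lemma 3.8 gives $\rho_*^2\le c_*\kappa$. Conversely, let $\rho^2<c_*\kappa$, and choose $\varepsilon$ with $(1+\varepsilon)\rho^2\le2\kappa\int_\varepsilon^{1-\varepsilon}g$. For bounded $v$ with $\|v\|\le\rho$, define $\sigma(t)\in[\varepsilon,1-\varepsilon]$ by

$$
2\kappa\int_{\sigma(t)}^{1-\varepsilon}g=(1+\varepsilon)\int_0^t\|v(r)\|_2^2\,dr .
$$

Let $y=U_v(\cdot,0)1$ and

$$
F(t,b)=\sigma(t)\log b+\log\int_\Omega y(t)^2e^{-bd},\qquad\mathcal M(t)=\max_{b\ge1}F(t,b).
$$

Since $y$ lies between positive constants and $\sigma\le1-\varepsilon$, the maximizers lie in a compact set independent of $t$. Thus $\mathcal M$ is absolutely continuous.

At almost every $t$, the functions $\mathcal M$, $\sigma$ and the $L^2$-valued function $y$ are differentiable, and the equation holds. At such a time, $\mathcal M'(t)=\partial_tF(t,b)$ for every maximizer $b$. Since $|d_x|=1$ almost everywhere,

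$$
y_x\,(ye^{-bd})_x=\big((ye^{-bd/2})_x\big)^2-\frac{b^2}4y^2e^{-bd}.
$$

With the notation of Lemma 3.7, it follows that

$$
\mathcal M'=\sigma'\log b+2\Big(\int_\omega vh^2-\mathcal D\Big)\le2C_\varepsilon\big(1+\|v(t)\|_2^2\big),
$$

because the terms containing $\log b$ cancel by the choice of $\sigma$. Finally, $\mathcal M(0)\le\log2$ and $\|y(T)\|_2^2\le e^{2+\mathcal M(T)}$. This bounds $\|y(T)\|_2$ independently of $v$, so $\rho\le\rho_*$. ∎

## 4. Resolution of the unconstrained problem

### 4.1. Existence of bounded optimal controls

**Theorem 4.1.** *Let Assumption 1.1 hold. If $\inf\mathcal J<\alpha\rho_*^2$, then (P) has a solution $u\in L^\infty(\omega_T)$. In particular, this is the case for all data if $\Lambda=0$, and under (1.2) whenever $\inf\mathcal J<\alpha c_*\kappa$.*

The proof uses the following regularity result.

**Proposition 4.2.** *Let $\Lambda<\infty$. If $\rho^2<2\rho_*^2$, then*

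$$
\sup\big\{\mathbb Ee^{W(v)}:v\in L^2(\omega_T),\ \|v\|\le\rho\big\}<\infty .\tag{4.1}
$$

*The map $v\mapsto e^{W(v)}$ is real-analytic from all of $L^2(\omega_T)$ to $L^p(\mathbb P)$ for $1\le p<\infty$. Consequently $\mathcal J$ extends to a real-analytic function on $L^2(\omega_T)$.*

*Proof.* By monotone convergence it suffices to prove (4.1) for bounded $v\ge0$. Choose $t$ that divides $\|v\|^2$ into two equal parts. Then

$$
\mathbb Ee^{W(v)}=\langle U_v(t,0)1,\,U_v(T,t)^*1\rangle .
$$

After translating or reversing time and extending by zero, each factor has the form $U_w(T,0)1$ with $\|w\|\le\rho/\sqrt2<\rho_*$. This proves (4.1).

By Theorem 3.1 we may fix such a $\rho>0$. The inequality $r^n/n!\le e^r$ for $r\ge0$ gives

$$
\|W(w)^n/n!\|_{L^p(\mathbb P)}\le C(p\|w\|/\rho)^n .
$$

Every $v\in L^2(\omega_T)$ is the sum of a bounded function and a function of arbitrarily small norm. Hence $e^{W(v)}\in L^p(\mathbb P)$ for all finite $p$. By Hölder's inequality, the power series $e^{W(v)}\sum_nW(w)^n/n!$ converges geometrically in $L^p(\mathbb P)$ for small $\|w\|$. The last assertion follows from (2.3). ∎

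*Proof of Theorem 4.1.* The hypothesis forces $\rho_*>0$, so $\Lambda<\infty$. Take a minimizing sequence with $\|v_n\|^2\le\rho^2<2\rho_*^2$ and $v_n\rightharpoonup u$ in $L^2(\omega_T)$.

By Lemma 2.2, $e^{W(v_n)}\to e^{W(u)}$ in measure. By (4.1), this sequence is bounded in $L^p(\mathbb P)$ for some $p>1$, so it converges in $L^1(\mathbb P)$. Thus $G(v_n)(T)\to G(u)(T)$ in $L^1(\Omega)$, and also weakly in $L^2(\Omega)$ because the costs are bounded. By lower semicontinuity and the density of bounded controls, $u$ minimizes the extension of $\mathcal J$.

Define $y=G(u)$ and $q=U_u(T,\cdot)^*(y(T)-y^d)$ by (2.3). By Proposition 4.2, both belong to $L^\infty(0,T;L^p)$ for every finite $p$. Differentiating $\mathcal J$ and using the Markov property gives $\alpha u+yq=0$ on $\omega_T$. Hence $uy$ and $uq$ belong to the same spaces.

The identity $e^{\int_0^tu}=1+\int_0^tu(r,X_r)e^{\int_0^ru}dr$ yields

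$$
y(t)=P_ty^0+\int_0^tP_{t-r}(uy)(r)\,dr .
$$

By (2.2) with $p>\nu'$, $y$ is bounded up to time $T$. The same argument, backwards in time, shows that $q$ is bounded. Therefore $u$ is bounded. ∎

### 4.2. The price of an impulse

**Theorem 4.3.** *Let Assumption 1.1 hold, and let $\xi\in\Gamma$ and $0<t_0<T$. For $\mu>0$, let $\mathcal V(\mu)$ be the infimum in (P) for the target*

$$
y^d=P_Ty^0+\mu k_0(t_0,\xi).
$$

*(i) Under (1.2), $\mathcal V(\mu)\le\alpha c_*\kappa$ for all $\mu$, and $\mathcal V(\mu)\to\alpha c_*\kappa$ as $\mu\to\infty$.*

*(ii) If $\Lambda_\xi=\infty$, then $\mathcal V(\mu)=0$ and (P) has no solution.*

We first convert a concentrating sequence into an impulse of prescribed mass.

**Lemma 4.4.** *Suppose that there is a concentrating sequence of cost $c<\infty$ at $\xi$. Let $u$ be bounded, $0<t_0<T$ and $\mu>0$. Then there are bounded controls $\widehat w_n\rightharpoonup0$ in $L^2(\omega_T)$ such that*

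$$
\limsup\|\widehat w_n\|^2\le2c,\qquad G(u+\widehat w_n)(T)\to G(u)(T)+\mu k_u(t_0,\xi)\quad\text{in }L^2(\Omega).
$$

*Proof.* Extend $w_n$ to $(0,2\tau_n)$ by reflection about $\tau_n$. Translate it to start at $t_0$, and call the result $\widehat w_n$. Then

$$
\langle U_{\widehat w_n}(t_0+2\tau_n,t_0)1,1\rangle=\|U_{w_n}(\tau_n,0)1\|_2^2\to\infty .
$$

By Lemma 2.1(ii) and comparison, $y_n=G(u+\widehat w_n)$ satisfies $\|y_n(t_0+2\tau_n)\|_1\to\infty$. With $f_n=\widehat w_ny_n\ge0$, we have

$$
y_n(t)=G(u)(t)+\int_0^tU_u(t,r)f_n(r)\,dr .\tag{4.2}
$$

Hence $\iint f_n\to\infty$. For large $n$, switch $\widehat w_n$ off at the first time when the accumulated integral of $f_n$ equals $\mu$.

The new sources converge weakly, as measures, to the mass $\mu$ at $(t_0,\xi)$. By Lemma 2.1(i), this convergence is uniform on the test functions $U_u(T,\cdot)^*\phi$ with $\|\phi\|_2\le1$. Formula (4.2) then gives the convergence of the final states. Finally, $\widehat w_n\rightharpoonup0$ because the norms are bounded and the supports shrink to a point. ∎

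*Proof of Theorem 4.3.* Lemma 4.4 with $u=0$ gives $\mathcal V(\mu)\le\alpha c$. We may take $c=c_*\kappa$ in case (i), by Lemma 3.8, and $c=0$ in case (ii), by Lemma 3.5. In case (ii) a solution would have zero cost and would thus vanish, whereas $\mathcal J(0)>0$.

In case (i), fix $\rho^2<2c_*\kappa$. By Theorem 3.6 and (4.1), $\int G(v)(T)$ is bounded on $\|v\|\le\rho$, while $\int y^d\ge\mu$. Thus $\mathcal J\to\infty$ uniformly on this ball as $\mu\to\infty$. Outside the ball, $\mathcal J\ge\alpha\rho^2/2$. Letting $\rho^2\uparrow2c_*\kappa$ completes the proof. ∎

**Remark 4.5.** The proof of Theorem 4.1 shows that the sublevel sets of the extended functional below the level $\alpha\rho_*^2$ are weakly compact. Under (1.2) this level is optimal. Indeed, for the targets above, $\widehat w_n\rightharpoonup0$ and $\limsup\mathcal J(\widehat w_n)\le\alpha c_*\kappa$, while $\mathcal J(0)\to\infty$ with $\mu$. When $0<\Lambda<\infty$, we do not decide whether (P) has a solution at or above the critical level.

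## 5. Second-order optimality conditions without control bounds

For a bounded control $u$, let $y=G(u)$ and $q_T=y(T)-y^d$, and let $q=U_u(T,\cdot)^*q_T$ be the adjoint state. We call $u$ an *$L^2$-local solution* of (P) if $\mathcal J(v)\ge\mathcal J(u)$ for all bounded $v$ in some $L^2$ ball about $u$.

When the bounds are strictly inactive, the hypotheses of [12, Theorem 6.8] amount to

$$
\alpha u+yq=0\ \text{ on }\omega_T,\qquad\mathcal J''(u)w^2\ge\gamma_0\|w\|^2\ \text{ for all }w\text{ and some }\gamma_0>0 .\tag{5.1}
$$

That theorem gives a radius of optimality for each box. The control $u$ is an $L^2$-local solution of (P) precisely when one radius works for all boxes. Put $\Gamma_\infty=\{\xi\in\Gamma:\Lambda_\xi=\infty\}$.

**Theorem 5.1.** *Let Assumption 1.1 hold and let $u\in L^\infty(\omega_T)$.*

*(i) If $u$ is an $L^2$-local solution of (P), then $q(t,\xi)\ge0$ for all $0\le t<T$ and $\xi\in\Gamma_\infty$.*

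*(ii) Suppose that (5.1) holds. If $\Gamma_\infty\ne\emptyset$, suppose also that $q\ge c_0>0$ for all $t\in(0,T)$ and all $x$ in a fixed neighbourhood of $\Gamma_\infty$. Then there are $\gamma,\varepsilon>0$ such that*

$$
\mathcal J(v)\ge\mathcal J(u)+\gamma\|v-u\|^2\qquad\text{for all bounded }v\text{ with }\|v-u\|\le\varepsilon .
$$

*Proof.* (i) Lemmas 3.5 and 4.4, with $c=0$, give

$$
0\le\mu q(t_0,\xi)+\tfrac12\mu^2\|k_u(t_0,\xi)\|_2^2\qquad(\mu>0,\ 0<t_0<T).
$$

Divide by $\mu$ and let $\mu\to0$. The case $t_0=0$ follows by continuity.

(ii) If $\Gamma_\infty=\emptyset$, the assertion follows from Proposition 4.2 and Taylor's formula. Otherwise let

$$
\Omega_\delta=\{x\in\Omega:\operatorname{dist}(x,\Gamma_\infty)\le\delta\}.
$$

Fix $\delta_0\le1/2$ such that $q\ge c_0$ on $[0,T)\times\Omega_{\delta_0}$. Then $q_T\ge c_0$ almost everywhere on $\Omega_{\delta_0}$. Let $\Sigma$ be the set of the one or two boundary points of $\Omega_{\delta_0}$ in $\Omega$.

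For $\delta<\delta_0$ write $v-u=w_1+w_2$, with $w_2=(v-u)\chi_{\Omega_\delta}$, and let $W_i=W(w_i)$. We shall choose $\delta$ first and $\varepsilon$ afterwards. We argue in three steps.

**Step 1. Splitting the cost.** Proposition 4.2 applies to the control region $\omega\setminus\Omega_\delta$. Put $z=G(u+w_1)(T)-y(T)$. If $\varepsilon$ is small in terms of $\delta$, then Taylor's formula and Lemma 2.2 give

$$
\mathcal J(u+w_1)\ge\mathcal J(u)+\frac{\gamma_0}4\|w_1\|^2,\qquad
\|e^{W_1}-1\|_{L^2(\mathbb P)}+\|z\|_2\le C\|w_1\|,\qquad\|z\|_3\le C_\delta\|w_1\|,
$$

with $C$ independent of $\delta$.

Let $\eta=\frac13c_0e^{-T\|u\|_\infty}$, let $z_\eta$ be the truncation of $z$ to $[-\eta,\eta]$, and put $\phi=q_T+z_\eta$. Then $\phi\ge0$ on $\Omega_{\delta_0}$ and $\|z-z_\eta\|_2^2\le\eta^{-1}\|z\|_3^3$.

Let $Y=y^0(X_0)e^{W(u)}\ge0$ and $\Phi(r)=e^r-1-r\ge0$. The first condition in (5.1) gives $\alpha\langle u,w_2\rangle=-\mathbb E[q_T(X_T)YW_2]$. Expanding both tracking terms about $\phi$, we obtain

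$$
\mathcal J(v)-\mathcal J(u+w_1)\ge I_1+I_2+\frac\alpha2\|w_2\|^2-\frac12\|z-z_\eta\|_2^2,
$$

where

$$
I_1=\mathbb E\big[\phi(X_T)Ye^{W_1}\Phi(W_2)\big],\qquad
I_2=\mathbb E\big[(\phi(X_T)e^{W_1}-q_T(X_T))YW_2\big].
$$

Since $W$ is compact, its norm $\epsilon_\delta$ on controls supported in $\Omega_\delta$ tends to zero with $\delta$. Hence $|I_2|\le C\epsilon_\delta\|w_1\|\|w_2\|$, and

$$
\mathcal J(v)-\mathcal J(u)\ge I_1+\frac{\gamma_0}4\|w_1\|^2+\frac\alpha2\|w_2\|^2-C\epsilon_\delta\|w_1\|\|w_2\|-C_\delta\|w_1\|^3 .
$$

It remains to prove that $I_1\ge0$.

**Step 2. Positivity of the killed adjoint state.** Define

$$
q^D(t,x)=\mathbb E_{t,x}\big[e^{\int_t^T(u+w_1)}\phi(X_T);\ X\text{ avoids }\Omega_\delta\text{ on }[t,T]\big],\qquad
Z(t,x)=\mathbb E_{t,x}e^{\int_t^T|w_1|}.
$$

For $x\in\Sigma$ and $t<T$, formula (2.3) gives

$$
|q^D(t,x)-q(t,x)|\le\frac{c_0}3+C\,\mathbb P_{0,x}(X\text{ meets }\Omega_\delta\text{ by time }T)+C\big(Z(t,x)-1\big).
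$$

The probability tends to zero with $\delta$, because $X$ does not reach $\pm1$.

The equation is uniformly parabolic near $\Sigma$. There, the local estimate for nonnegative solutions [15] bounds $P_tf(x)$ by a constant times its mean over a backward cylinder of radius $c\sqrt t$. Thus $P_tf(x)\le Ct^{-1/2}\|f\|_1$ for $f\ge0$ and $x\in\Sigma$. By interpolation, $P_tf(x)\le Ct^{-1/3}\|f\|_{3/2}$.

For small $\varepsilon$, Proposition 4.2 gives $\|Z(r)\|_6\le2$ for all $r$. Consequently, for $x\in\Sigma$,

$$
Z(t,x)-1=\int_t^TP_{r-t}\big(|w_1(r)|Z(r)\big)(x)\,dr\le C\int_t^T(r-t)^{-1/3}\|w_1(r)\|_2\,dr\le C\|w_1\| .
$$

Taking $\delta$ and then $\varepsilon$ small, we obtain $q^D\ge0$ on $[0,T)\times\Sigma$.

**Step 3. Decomposition into excursions.** Let $\sigma_1$ be the first time $X$ is in $\Omega_\delta$. Let $\tau_k$ be the first visit to $\Sigma$ after $\sigma_k$, and $\sigma_{k+1}$ the first visit to $\Omega_\delta$ after $\tau_k$. By continuity of the paths, only finitely many of these times lie in $[0,T]$.

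If $\sigma_1>T$, then $\Phi(W_2)=0$. On the event $\{\sigma_k\le T<\sigma_{k+1}\}$ we have $W_2=\int_0^{\tau_k\wedge T}w_2$. If moreover $\tau_k\ge T$, then $X_T\in\Omega_{\delta_0}$ and the integrand of $I_1$ is nonnegative. By the strong Markov property, the rest of this event contributes

$$
\mathbb E\Big[y^0(X_0)\,e^{\int_0^{\tau_k}(u+w_1)}\,\Phi\Big(\int_0^{\tau_k}w_2\Big)\,q^D(\tau_k,X_{\tau_k});\ \tau_k<T\Big]\ge0 .
$$

Summing over $k$ gives $I_1\ge0$. ∎

**Corollary 5.2.** *Under Assumption 1.1, condition (5.1) implies $L^2$-local optimality in (P) for all $y^d$ and $\alpha$ if and only if $\Lambda<\infty$.*

*Proof.* If $\Lambda<\infty$, apply Theorem 5.1(ii). Suppose that $\Lambda=\infty$. Take $y^d=P_Ty^0+1$, and let $u$ minimize $\mathcal J$ over $-1\le v\le1$. By [12, Theorems 3.3 and 5.1], $u$ exists and is the projection of $-yq/\alpha$ onto $[-1,1]$.

The functions $y$ and $q$ are bounded independently of $\alpha$. Hence $\|u\|_\infty=O(1/\alpha)$, and $q=-1+O(1/\alpha)$ uniformly. Differentiating (2.3) twice gives

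$$
\mathcal J''(u)w^2=\|G'(u)w(T)\|_2^2+\mathbb E\big[q_T(X_T)YW(w)^2\big]+\alpha\|w\|^2,\tag{5.2}
$$

which is at least $(\alpha-C)\|w\|^2$. For large $\alpha$, condition (5.1) therefore holds, while the necessary condition of Theorem 5.1(i) fails. ∎

The following example shows that the optimality system alone does not detect the threshold.

**Example 5.3.** Let $\omega=\Omega$, $y^0=1$ and $a=a_\beta$ as in Remark 1.2. Given a number $u_0<1/T$, put $y^d=e^{u_0T}+\alpha u_0e^{-u_0T}$. For every $\beta$, the constant control $u=u_0$ has

$$
y=e^{u_0t},\qquad q=-\alpha u_0e^{-u_0t}.
$$

By (5.2) and Lemma 2.2, $\mathcal J''(u)w^2\ge\alpha(1-T\max(u_0,0))\|w\|^2$. Thus (5.1) holds, and by [12] the control $u$ is a strict $L^2$-local solution in every box containing it in its interior.

If $\beta\le1$, or if $u_0<0$, it is also an $L^2$-local solution of (P). If $\beta>1$ and $0<u_0<1/T$, it is not, and its radius of optimality tends to zero as the box grows.
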